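# The Best Use of the Posterior Vote in Generalized Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Thompson Sampling scores experts with a loss function, forms their weighted vote over the arms, and mixes the vote with the uniform distribution. We ask how small the regret can be when the loss is arbitrary and the mixing step is replaced by an arbitrary history-dependent rule. With $K$ arms, $T$ steps and prior mass $p\lesssim K^{-2}$ on the correct expert, the minimax regret is $\Theta(\min\{T,R\})$, where $R$ solves

$$R^3=KT^2\ln\Big(1+\frac1{pR}\Big).$$

For long horizons this is $(K/p)^{1/4}\sqrt T$, whereas Thompson Sampling can suffer $\sqrt{T/p}$. The rate is attained by amplifying small votes and paying for the amplification from a budget. The lower bound holds for every loss function, even with i.i.d. contexts. Moreover, every algorithm of this kind is matched up to a constant, at all such $p$ simultaneously, by ours with a suitable initial budget.

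## 1 Introduction

Thompson Sampling [1] plays each arm with its posterior probability of being optimal. We call this vector of probabilities the *vote*. Many variants keep the vote and change how it is used. Adaptive clinical trials raise it to a power [2], and top-two sampling shifts mass from the leader to a challenger [3]. Li's Generalized Thompson Sampling [4] mixes it with the uniform distribution, and also lets a general loss function replace the log-likelihood.

The known guarantees degrade quickly with the prior mass $p$ of the correct model. Li [4] gives a bound of order $K^{1/3}T^{2/3}\sqrt{\ln(1/p)}$ and asks whether the gap to $\sqrt T$ can be closed. For two arms and two models, Liu and Li [5] show that Thompson Sampling can suffer regret $\sqrt{T/p}$, and prove a matching upper bound for bounded likelihood ratios. Simchowitz et al. [6] study prior sensitivity for algorithms that draw several posterior samples, measuring the error in the prior by total variation.

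Regret $O(\sqrt{KT\ln(1/p)})$ is achievable with more information about the experts. EXP4 [7] rewards each expert for the arm it recommended. SquareCB [8] uses predicted reward gaps, and Feel-Good Thompson Sampling [9] uses each expert's largest prediction. These results leave open what the vote itself is worth. The weak bounds above might be due to a poor loss function, to a poor use of the vote, or to a lack of information in it.

This paper determines the minimax regret over all losses and all ways of using the vote. Write $R_0=K^{1/3}T^{2/3}$. Up to universal constants and truncation at $T$, the answer for $p\lesssim K^{-2}$ is

$$
R^*(p)\asymp\begin{cases}(K/p)^{1/4}\sqrt T, & p\ge 1/R_0,\\[1mm] R_0\,\ln^{1/3}\dfrac{2}{pR_0}, & p\le 1/R_0.\end{cases}\tag{1}
$$

The first case improves on both earlier rates. For $K=2$ and $p=T^{-1/3}$, they give about $T^{2/3}$, while (1) gives $T^{7/12}$. The second case shows that no loss and no selection rule can give regret $\sqrt T\,\mathrm{polylog}(1/p)$. To our knowledge, this optimization over selection rules has not been studied before.

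The upper bound rests on one observation: if exploring minority arms loses reward, then wrong experts are losing weight, so less exploration will be needed later. The lower bound builds, for any given loss, a crowd of wrong experts in which the correct one stays hidden.

## 2 Preliminaries

We use the model of [4], with $K,T\ge2$. At step $t=1,\dots,T$:

- A possibly adaptive and randomized adversary chooses a context $x_t$.
- The learner selects $a_t\in\{1,\dots,K\}$ and receives $r_t\in\{0,1\}$ with conditional mean $\mu(x_t,a_t)$.

There are $N\ge2$ experts. Expert $i$ predicts $f_i(x,a)\in(0,1)$ and recommends an arm $\mathcal E_i(x)\in\arg\max_a f_i(x,a)$, breaking ties in its own way. One expert is correct. We label it $1$, so $f_1=\mu$. The regret is

$$R(T)=\mathbf E\sum_{t=1}^T\big[\mu(x_t,\mathcal E_1(x_t))-\mu(x_t,a_t)\big].$$

Given a prior $(p_i)$, a loss $\ell:(0,1)\times\{0,1\}\to\mathbb R$ and a rate $\eta>0$, the weights are

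$$w_{i,1}=p_i,\qquad w_{i,t+1}=w_{i,t}\exp\big(-\eta\,\ell(f_i(x_t,a_t),r_t)\big).$$

With $\bar w_{i,t}$ the normalized weights, the *vote* is

$$q_t(a)=\sum_i\bar w_{i,t}\,\mathbb I(\mathcal E_i(x_t)=a).$$

A **vote-based algorithm** consists of a loss, a rate, and a randomized rule that selects $a_t$ from $(q_1,a_1,r_1,\dots,q_{t-1},a_{t-1},r_{t-1},q_t)$. All three may be tuned to $K$, $T$ and a target value of $p$. The rule has no other access to the contexts, experts or prior. The selection rules of [1–4] are of this form.

For such an algorithm, $R_{\rm adv}(p)$ is the supremum of $R(T)$ over finite expert sets, priors with $p_1\ge p$, and adversaries. Restricting to i.i.d. contexts gives $R_{\rm iid}(p)\le R_{\rm adv}(p)$.

Finally, define

$$h(B,p)=T\sqrt{\frac KB\ln\Big(1+\frac1{pB}\Big)}.$$

This decreases in $B$. Let $R^*(p)>1$ be the unique solution of $h(R,p)=R$. Substituting $R=R_0y$ gives $y^3=\ln(1+1/(pR_0y))$, from which (1) follows. All implicit constants in this paper are universal.

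## 3 Amplified Thompson Sampling

Uniform mixing explores an arm with vote $p$ at almost the same rate as an arm with no support. Our algorithm also multiplies small votes by a large factor, governed by a parameter $\lambda_t$.

The right factor depends on the current weight of the correct expert, which is unknown. We therefore run each amplified exploration as a randomized trial against probability matching, and record the gain or loss in a budget $b_t$. The amplification is proportional to $b_t^2$.

> **Algorithm 1: Amplified Thompson Sampling**
>
> **Input:** an integer $1\le B\le T/2$ and $\kappa\in(0,1]$. Set $\gamma=B/T$ and $b_1=B$.
>
> For $t=1,\dots,T$:
>
> 1. Receive the vote $q_t$ and set $\lambda_t=\kappa b_t^2/(18T)$.
> 2. Draw a uniform arm $U$ and, independently, an arm $V\sim q_t$.
> 3. With probability $\gamma$, set $(a_t,\sigma_t)=(U,0)$. Otherwise:
>    - with probability $1-e^{-\lambda_tq_t(U)}$, run a *trial*: set $(a_t,\sigma_t)$ to $(U,+1)$ or $(V,-1)$ by a fair coin;
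>    - with the remaining probability, set $(a_t,\sigma_t)=(V,0)$.
> 4. Play $a_t$, observe $r_t$, and set $b_{t+1}=\max\{1,\,b_t+\sigma_tr_t\}$.

The weights are updated as in Section 2. The algorithm can be run from samples alone: a trial is triggered if any of $\mathrm{Poisson}(\lambda_t)$ sampled experts recommends $U$.

## 4 Analysis

Let $F_t$ be the history up to and including $x_t$, together with the algorithm's past coins. We use the following shorthand, dropping $t$ when it is fixed.

- The means are $\mu_a=\mu(x_t,a)$ and $\bar\mu=\sum_aq_a\mu_a$. The optimal arm is $a^*=\mathcal E_1(x_t)$.
- The *prediction error* of expert $i$ is $d_i(a)=f_i(x_t,a)-\mu_a$.
- The probability of $(a_t,\sigma_t)=(a,+1)$ is $\phi_a=(1-\gamma)(1-e^{-\lambda q_a})/(2K)$, and $\Phi=\sum_a\phi_a$.
- The probability of playing $a$ is $\pi_a=\gamma/K+\phi_a+(1-\gamma-\Phi)q_a$.
- The *regret of the vote* is $\rho=\mu_{a^*}-\bar\mu$.
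- The *cost of trials* is $c=\sum_a\phi_a(\bar\mu-\mu_a)=-\mathbf E[\sigma_tr_t\mid F_t]$. It can be negative.

The conditional regret of a step is at most $\rho+c+\gamma$. Since $\gamma\le1/2$ and $K\ge2$,

$$\phi_a\le\frac{\lambda q_a}{2K},\qquad \Phi\le\min\Big\{\frac12,\frac\lambda4\Big\},\qquad \pi_a\ge\max\Big\{\phi_a,\frac{q_a}4\Big\}.\tag2$$

### 4.1 Main Theorem

The upper bound requires a process $Z_t\ge1$, with $Z_1$ deterministic and $Z_{t+1}$ determined by $(F_t,a_t,r_t)$. Usually $Z_t=1/\bar w_{1,t}$. It also requires $F_t$-measurable numbers $v_t(a)\ge\sum_i\bar w_{i,t}d_i(a)^2$. They must satisfy, for all $t$ and $a$:

- **(C1) Contraction.** $\mathbf E[Z_{t+1}\mid F_t,a_t=a]\le(1-\kappa v_t(a))Z_t$.
- **(C2) Weak correlation.** $\big|\mathbf E[(Z_{t+1}-Z_t)r_t\mid F_t,a_t=a]\big|\le Z_t\sqrt{v_t(a)}$.
- **(C3) Tracking.** $Z_1\le3/p_1$ and $1/Z_t\le3(\bar w_{1,t}+T^{-2})$.

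**Theorem 1.** *Under (C1)–(C3), Algorithm 1 satisfies*

$$R(T)\le2B+4\sqrt{\frac{KT}\kappa\ln\frac3{p_1}}+12\,T\sqrt{\frac K{\kappa B}\ln\Big(1+\frac{54}{\kappa p_1B}\Big)}.$$

Put $D_t=\sum_a\pi_av_t(a)$ and $Y_t=\gamma Z_t/\lambda_t$. The first lemma bounds $\rho$ and $c$ in terms of $D$. Its first step is the decoupling argument of Zhang [9].

**Lemma 1.** *At every step,*

$$\rho^2\le16KD+\frac{24K}\gamma\cdot\frac{DY}{1+Y},\qquad c\le\sqrt{2\lambda D}.$$

*Proof.* Write $\mathcal E_i$ for $\mathcal E_i(x_t)$. Since each expert is greedy,

$$\mu_a-\mu_{\mathcal E_i}\le|d_i(\mathcal E_i)|+|d_i(a)|\quad\text{for all }i,a.\tag3$$

By Cauchy–Schwarz, $\sum_{i:\mathcal E_i=a}\bar w_i|d_i(a)|\le\sqrt{q_av(a)}$. Averaging (3) over $i$ with $a=a^*$, and using (2), gives

$$\rho\le\sum_a\sqrt{q_av(a)}+\sqrt{v(a^*)}\le\sqrt{4KD}+\sqrt{D/\pi_{a^*}}.$$

Let $y=\lambda\bar w_1\le\lambda q_{a^*}$. Since $1-e^{-y}\ge y/(1+y)$,

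$$4K\pi_{a^*}\ge\gamma+\frac y{1+y}\ge\frac{\gamma+y}{1+\gamma+y}.$$

Hence $\rho^2\le16KD+8KD/(\gamma+y)$.

Now $b\le3T/2$ gives $3\lambda/T^2\le\gamma$, so (C3) implies $\gamma+\lambda/Z\le3(\gamma+y)$. The first claim follows because $\gamma+\lambda/Z=\gamma(1+Y)/Y$.

For the second claim, let $\omega_i=\bar w_i\phi_{\mathcal E_i}/q_{\mathcal E_i}$. Then $\sum_i\omega_i=\Phi$ and $\omega_i\le\lambda\bar w_i/(2K)$. By (3),

$$c=\sum_i\omega_i(\bar\mu-\mu_{\mathcal E_i})\le\sum_{a:q_a>0}\sqrt{\frac{\phi_a}{q_a}}\sqrt{\phi_av(a)}+\sum_{i,a}\omega_iq_a|d_i(a)|.$$

By Cauchy–Schwarz and (2), the first sum is at most $\sqrt{\lambda D/2}$. The second is at most

$$\Big(\Phi\cdot\frac\lambda{2K}\sum_aq_av(a)\Big)^{1/2}\le\sqrt{\lambda D/K}\le\sqrt{\lambda D/2}.\qquad\square$$

The next lemma is the key step. Although the budget may shrink, $Z_t$ shrinks fast enough to compensate.

**Lemma 2.** $\mathbf E[Y_{t+1}\mid F_t]\le\big(1+\frac1T-\frac\kappa2D_t\big)Y_t$.

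*Proof.* Let $G=Z_{t+1}/Z_t$ and $\xi=\sigma_tr_t$, so that $Y_{t+1}/Y_t=G\,(b_t/b_{t+1})^2$. We have

$$(b_t/b_{t+1})^2\le1-2\xi/b+8\xi^2/b^2.$$

For $b\ge2$ this is the inequality $(1+y)^{-2}\le1-2y+8y^2$, valid for $y\ge-1/2$. For $b=1$, the left side is at most $1$ and the right side is at least $1$.

Condition on $F_t$. Given $a_t$, the reward is independent of $\sigma_t$. Also $\Pr(\sigma_t\ne0)=2\Phi\le\lambda/2$. Thus (C1) gives

$$\mathbf EG\le1-\kappa D,\qquad\mathbf E[G\xi^2]\le\lambda/2.$$

By (C2), Cauchy–Schwarz and Lemma 1,

$$-\mathbf E[G\xi]=c-\mathbf E[\sigma_t(G-1)r_t]\le c+\mathbf E\big[|\sigma_t|\sqrt{v(a_t)}\big]\le\sqrt{2\lambda D}+\sqrt{\lambda D/2}.$$

Combining these bounds and substituting $\lambda=\kappa b^2/(18T)$,

$$\mathbf E\frac{Y_{t+1}}{Y_t}\le1-\kappa D+\frac{\sqrt{18\lambda D}}b+\frac{4\lambda}{b^2}\le1-\kappa D+\sqrt{\frac{\kappa D}T}+\frac2{9T}.$$

Finally, $\sqrt{\kappa D/T}\le\kappa D/2+1/(2T)$. $\square$

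*Proof of Theorem 1.* The budget evolves as

$$b_{t+1}-b_t=\sigma_tr_t+\mathbb I(b_t=1,\ \sigma_tr_t=-1).$$

When $b_t=1$ we have $\Phi\le1/T$, so each indicator has expectation at most $1/T$. Therefore

$$\sum_t\mathbf Ec_t\le B-\mathbf Eb_{T+1}+1\le B.$$

Uniform mixing costs at most $\gamma T=B$. It remains to bound $\sum_t\mathbf E\rho_t$.

By (C1) and Jensen's inequality, $\mathbf E\ln Z_{t+1}\le\mathbf E\ln Z_t-\kappa\mathbf ED_t$. Since $Z_{T+1}\ge1$,

$$\sum_t\mathbf ED_t\le\frac1\kappa\ln\frac3{p_1}.\tag4$$

Let $\Psi_t=\ln(1+Y_t)$. Concavity, Lemma 2 and $Y/(1+Y)\le\ln(1+Y)$ give

$$\mathbf E[\Psi_{t+1}\mid F_t]\le\Big(1+\frac1T\Big)\Psi_t-\frac\kappa2\cdot\frac{D_tY_t}{1+Y_t}.$$

Divide by $(1+1/T)^t\le e$, take expectations, and sum. As $Y_1\le54/(\kappa p_1B)$,

$$\sum_t\mathbf E\frac{D_tY_t}{1+Y_t}\le\frac{2e}\kappa\ln\Big(1+\frac{54}{\kappa p_1B}\Big).\tag5$$

Insert Lemma 1, (4) and (5) into $\sum_t\mathbf E\rho_t\le(T\sum_t\mathbf E\rho_t^2)^{1/2}$, and use $\sqrt{48e}<12$. $\square$

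The conditions follow from an exponential counterpart of the self-boundedness used in [4]. It is a quantitative form of the central condition [10]. Write $\mathbf E_f$ for expectation over $r\sim\mathrm{Bernoulli}(f)$.

**Lemma 3.** *Suppose that, for all $f,g\in(0,1)$,*

$$\mathbf E_f\exp\big(-\eta[\ell(g,r)-\ell(f,r)]\big)\le1-\kappa(f-g)^2.\tag6$$

*Then (C1)–(C3) hold with $Z_t=1/\bar w_{1,t}$ and $v_t(a)=\sum_i\bar w_{i,t}d_i(a)^2$.*

*Proof.* Let $X(r)$ be the exponential in (6). The ratio $Z_{t+1}/Z_t$ is the $\bar w_t$-average of $X(r_t)$, with $f=\mu_{a_t}$ and $g=f_i(x_t,a_t)$. This gives (C1), and (C3) is immediate.

For (C2), put $y=fX(1)$. By (6), $0<(1-f)X(0)\le1-y$. Applying (6) with $f$ and $g$ exchanged gives

$$1\ge\frac g{X(1)}+\frac{1-g}{X(0)}\ge\frac{fg}y+\frac{(1-f)(1-g)}{1-y}.$$

This rearranges to $(y-f)(y-g)\le0$. Hence $|\mathbf E_f[(X-1)r]|=|y-f|\le|g-f|$. Average over the experts and apply Cauchy–Schwarz. $\square$

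**Corollary 1.** *If (6) holds with $\kappa=1/4$, then Algorithm 1 has $R_{\rm adv}(p)=O(B+h(B,p))$ for all $p\le K^{-2}$.*

*Proof.* Let $L=\ln(3/p)$. Only the term $\sqrt{KTL}$ in Theorem 1 needs attention, and only when $B^2<KTL$. It suffices to show that

$$\frac TB\ln\Big(1+\frac1{pB}\Big)=\Omega(L).$$

If $B\le p^{-3/4}$, the logarithm alone is $\Omega(L)$. Otherwise, since $B\ln(1+1/(pB))$ increases in $B$, it is at least $p^{-3/4}\ln2$. Using $T/B>B/(KL)$ and $K\le p^{-1/2}$, the left side is then at least $p^{-1/4}(\ln2)/L=\Omega(L)$. $\square$

### 4.2 Square Loss

Take $\ell(g,r)=(g-r)^2$ and $\eta=1$. With $d=g-f$, the loss difference is $d^2+2d(f-r)$. Hoeffding's lemma bounds the left side of (6) by $e^{-d^2/2}\le1-d^2/4$. Thus Corollary 1 applies.

### 4.3 Logarithmic Loss

For the logarithmic loss and $\eta\in(0,1)$, the left side of (6) is

$$A=f^{1-\eta}g^\eta+(1-f)^{1-\eta}(1-g)^\eta.$$

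Put $z=f^{1-\eta}g^\eta/A$. A direct calculation and Pinsker's inequality give

$$-\ln A=(1-\eta)\,\mathrm{KL}(z,f)+\eta\,\mathrm{KL}(z,g)\ge2\eta(1-\eta)(f-g)^2.$$

So (6) holds with $\kappa=\eta(1-\eta)$, and Corollary 1 applies at $\eta=1/2$. The loss need not be bounded.

The exact Bayes posterior, $\eta=1$, is also covered. Here tempering, familiar from posterior convergence proofs [11], is used only in the analysis. Let $\alpha=1-1/\ln(NT^2)\ge1/2$, and define

$$\tilde w_{i,t}=\frac{\bar w_{i,t}^\alpha}{\sum_j\bar w_{j,t}^\alpha},\qquad Z_t=\frac1{\tilde w_{1,t}},\qquad v_t(a)=e\sum_i\tilde w_{i,t}d_i(a)^2.$$

Since $1\le\sum_j\bar w_j^\alpha\le N^{1-\alpha}\le e$, we have $\bar w_i/e\le\tilde w_i\le\bar w_i^\alpha$. Thus $v_t$ is admissible. Condition (C3) holds because $x^\alpha\le ex$ for $x\ge T^{-2}$.

The weights $\tilde w_t$ follow the update with rate $\alpha$. Lemma 3 therefore gives (C1) and (C2) with

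$$\kappa=\frac{\alpha(1-\alpha)}e\ge\frac1{6\ln(NT^2)}.$$

For $p\le K^{-2}$, take $B=\lceil(K/p)^{1/4}\sqrt{T/\kappa}\rceil$. Whenever $p_1\ge p$, Theorem 1 gives

$$R(T)=O\big((K/p)^{1/4}\sqrt{T\ln(NT)}\big).$$

If this $B$ exceeds $T/2$, the bound is trivial.

### 4.4 Arbitrary Losses

We now show that no other loss or rule improves on Corollary 1.

**Theorem 2.** *Let $p,B>0$ satisfy $p+1/B\le10^{-4}/K$. For every vote-based algorithm:*

*(a) If $R_{\rm iid}(p)\le B$, then $R_{\rm iid}(p)\ge10^{-5}\min\{T,h(B,p)\}$.*

*(b) If $R_{\rm adv}(1/2)\le B$, then $R_{\rm adv}(p)\ge10^{-5}\min\{T,h(B,p)\}$.*

The construction uses two gaps $\varepsilon,\delta\in(0,1/2)$. Each step has a *type* $J$, which is its optimal arm:

- If $J=1$, then $\mu_1=1/2$ and all other means are $1/2-\delta$.
- If $J\ge2$, then $\mu_J=1/2+\varepsilon$ and all other means are $1/2$.

A *profile* is a vector of $K$ predictions together with a recommended arm that maximizes it. The following lemma, proved in the appendix, is the only place where the loss enters.

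**Lemma 4.** *Fix any $\ell$ and $\eta$, a type $J$, and a distribution $y$ over arms. There is a finitely supported distribution $P$ over profiles that recommends each arm $a$ with probability $y_a$, such that*

$$M_a(r)=\frac{e^{-\eta\ell(\mu_a,r)}}{\mathbf E_{f\sim P}\,e^{-\eta\ell(f(a),r)}}$$

*satisfies, for all $a$,*

$$\mathbf E_{\mu_a}\sqrt{M_a(r)}\le1+2\varepsilon^2\,\mathbb I(a=J\ne1)+2y_a\delta^2\,\mathbb I(J=1\ne a).$$

Call the experts other than expert 1 the *crowd*, and let $O_t=\bar w_{1,t}/(1-\bar w_{1,t})$ be the odds of expert 1. If the crowd's profiles at step $t$ have weighted distribution $P$, then

$$q_t(a)=\frac{y_a+O_t\,\mathbb I(J=a)}{1+O_t},\qquad O_{t+1}=O_tM_{a_t}(r_t).\tag7$$

*Proof of Theorem 2.* **Parameters.** Set $k=K-1$ and

$$\nu=100\Big(p+\frac1B\Big),\qquad\delta_0=\frac1{2000B\nu},\qquad n=\Big\lfloor\frac{4B}{\delta_0}\Big\rfloor+1,$$

$$\varepsilon=\min\Big\{\frac18,\sqrt{\frac{k\ln(\nu/p)}{50n}}\Big\},\qquad\iota=\frac{5\varepsilon^2}k+32\nu\delta_0^2.$$

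Then $\nu\le1/(100K)$, $\delta_0<10^{-5}$, and $n\le5B/\delta_0=10^6B(1+pB)$. Also,

$$\ln\frac\nu p\ge1+\ln\Big(1+\frac1{pB}\Big)\ge(1+pB)\ln\Big(1+\frac1{pB}\Big).$$

Hence $\varepsilon T\ge10^{-4}\min\{T,h(B,p)\}$, and it suffices to force regret $\varepsilon T/8$.

Both parts use a gap $\delta\le2\delta_0+2\varepsilon/k<1/2$. For any such gap,

$$4\varepsilon^2/k+4\nu\delta^2\le\iota,\qquad n\iota\le0.1\ln(\nu/p)+0.08.\tag8$$

Take $p_1=p$. Types are drawn independently, with $\Pr(J=1)=1/2$ and $\Pr(J=a)=1/(2k)$ for $a\ge2$. Let $\mathcal G_t$ contain everything that happened before step $t$, including past types and crowd distributions. Step $t$ is *active* if $O_s\le\nu$ for all $s\le t$.

In each part we define increments $\chi_t\ge0$ such that

$$\sqrt{O_t}\,\exp\Big(-\iota\sum_{s<t}\chi_s\Big),$$

stopped at the first inactive step, is a supermartingale. Let $H$ be the event that some step is inactive and the sum of $\chi_t$ over active steps is at most $n$. The maximal inequality for nonnegative supermartingales, (8), and $\nu/p\ge100$ then give

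$$\Pr(H)\le e^{n\iota}\sqrt{O_1/\nu}\le\frac{e^{0.08}\,100^{-0.4}}{\sqrt{1-p}}<0.2.\tag9$$

**Part (a).** We draw a random instance on contexts $\{1,\dots,m\}$, with $m\ge T$. Each context independently receives a type $J$ and shares $y$. Given $J$, the shares $y_2,\dots,y_K$ are independent and uniform on $[0,2\nu]$, except that $y_J$ is uniform on $[0,\nu]$ when $J\ge2$. Arm 1 takes the remaining share. Set $\delta=\delta_0+2\varepsilon/k$.

The crowd consists of $m$-tuples of profiles, one profile per context. Its prior is $1-p$ times the product of the distributions from Lemma 4. The weights retain this product form, so (7) holds at every context not seen before.

Let $\bar R$ be the regret on the sequence $x_t=t$, averaged over the instance. It does not depend on $m$. Uniform i.i.d. contexts, conditioned on having no repeats, give the same average regret. Letting $m\to\infty$ shows that $\bar R\le R_{\rm iid}(p)\le B$.

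Consider an active step and condition on $\mathcal G_t$. By (7), the rule sees the new context only through

$$z=\big(y_a+O_t\,\mathbb I(J=a)\big)_{a\ge2}.$$

Since $O_t\le\nu$, the density of $z$ given any $J\ge2$ is at most twice its density given $J=1$. Define $\chi_t=\Pr(J=1,\,a_t\ne1\mid\mathcal G_t)$. Then

$$\Pr(a_t=J\ne1\mid\mathcal G_t)\le\frac1{2k}\sum_{a\ge2}2\Pr(a_t=a\mid J=1,\mathcal G_t)=\frac{2\chi_t}k.$$

By Lemma 4 and (8), $\mathbf E[\sqrt{O_{t+1}/O_t}\mid\mathcal G_t]\le1+\iota\chi_t$. So (9) applies. Moreover, the conditional regret of the step is at least

$$\varepsilon\Big(\frac12-\frac{2\chi_t}k\Big)+\delta\chi_t=\frac\varepsilon2+\delta_0\chi_t.\tag{10}$$

By (10), the sum of $\chi_t$ over active steps has expectation at most $B/\delta_0$. It therefore exceeds $n$ with probability at most $1/4$. By (9), all steps are active with probability at least $0.55$. Using (10) again gives $\bar R\ge\varepsilon T/8$.

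**Part (b).** We build two instances that look identical to the rule. In both, the adversary uses shares

$$y_a=\nu(1+O_t)-O_t\,\mathbb I(J=a),\qquad a\ge2,$$

at active steps. By (7), the vote is then always $q^\circ=(1-k\nu,\nu,\dots,\nu)$. At inactive steps all experts agree.

Finitely many experts suffice for this. Represent the crowd by an interval with uniform prior density, and let the context record the current type and all past types, arms and rewards. At each context the weight density is a step function, so the interval can be cut into finitely many pieces with the weights prescribed by Lemma 4. There are finitely many contexts. The cells of the common refinement of all cuts are the experts.

Define the *ideal run* as the one in which the vote is always $q^\circ$, arm 1 has mean $1/2$, and every other arm has mean $1/2-\delta_0$. Put $\chi_t=\mathbb I(a_t\ne1)$. Let $E$ be the event that $\sum_{t\le T}\chi_t<n$ in the ideal run.

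*First instance.* Here we instead take $p_1=1/2$, use only type $J=1$ with gap $\delta_0$, and keep steps active until $O_t>99$. The shares are feasible because $y_a\le100\nu\le1/K$ for $a\ge2$. This run coincides with an ideal run while it is active.

Lemma 4 gives the supermartingale above with $\iota_0=200\nu\delta_0^2$ in place of $\iota$. Since $n\iota_0\le1/2$, the analogue of $H$ has probability at most $e^{1/2}/\sqrt{99}<0.2$.

Suppose $\Pr(E)\le1/2$. Then, with probability at least $0.3$, the rule makes at least $n$ suboptimal pulls at active steps. Its regret is at least $0.3n\delta_0>B$, contrary to the hypothesis. Hence $\Pr(E)>1/2$.

*Second instance.* Return to $p_1=p$, random types and threshold $\nu$. Set $\delta=2\delta_0+\varepsilon/k$. The shares $y_2,\dots,y_K$ lie in $[0,2\nu]$.

At an active step the vote does not depend on $J$, so $a_t$ is independent of $J$ given $\mathcal G_t$. Given $(\mathcal G_t,a_t)$, the reward has mean $1/2$ if $a_t=1$. Otherwise its mean is

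$$\frac12-\frac\delta2+\frac\varepsilon{2k}=\frac12-\delta_0.$$

Thus the active part of the run, continued with simulated ideal observations, is an ideal run. Lemma 4 gives

$$\mathbf E\big[\sqrt{O_{t+1}/O_t}\mid\mathcal G_t,a_t\big]\le1+(\varepsilon^2/k+2\nu\delta^2)\chi_t\le1+\iota\chi_t,$$

so (9) applies. On $E\setminus H$, which has probability at least $0.3$, all steps are active.

At an active step, arm 1 has conditional regret $\varepsilon/2$. Every other arm has conditional regret $\delta/2+(1-1/k)\varepsilon/2\ge\varepsilon/2$. The total regret is therefore at least $0.15\,\varepsilon T\ge\varepsilon T/8$. $\square$

The two theorems combine to give the minimax rate. Put $p_0=1/(2\cdot10^4K^2)$.

**Theorem 3.** *For all $p\le p_0$, the infima of $R_{\rm iid}(p)$ and of $R_{\rm adv}(p)$ over vote-based algorithms are both $\Theta(\min\{T,R^*(p)\})$.*

*Proof.* For the upper bound, use Corollary 1 with $B=\lceil R^*\rceil$ if $R^*\le T/4$. Otherwise use the trivial bound $T$.

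For the lower bound, let $B_0=2\cdot10^4K$. Since $pB_0\le1$, we have $h(B_0,p)=\Omega(T)$. So if $R_{\rm iid}(p)\le B_0$, Theorem 2(a) gives $R_{\rm iid}(p)=\Omega(T)$.

Otherwise, apply Theorem 2(a) with $B=R_{\rm iid}(p)$. Either $B\ge R^*$ or $h(B,p)\ge R^*$, and the claim follows in both cases. $\square$

Theorem 3 allows tuning to $p$. Without such tuning, the initial budget is the only choice that matters.

**Corollary 2.** *For every vote-based algorithm there is a single $B$ such that, for all $p\le p_0$, the value of $R_{\rm adv}(p)$ for Algorithm 1 with square loss is at most a universal constant times its value for the given algorithm.*

*Proof.* Let $B'=R_{\rm adv}(1/2)$ for the given algorithm, so that $R_{\rm adv}(p)\ge B'$. If $B'\ge T/4$, then $R_{\rm adv}(p)=\Omega(T)$ and any $B$ works. The same is true if $B'\le B_0$, by Theorem 2(b).

Otherwise take $B=\lceil B'\rceil$. Theorem 2(b) gives $R_{\rm adv}(p)=\Omega(\min\{T,B+h(B,p)\})$, which Corollary 1 matches. $\square$

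## 5 Discussions

The results separate the two design choices in Generalized Thompson Sampling. Once the vote is used optimally, no loss improves on the square loss by more than a constant factor. The selection rule can reduce the dependence on the prior from Thompson Sampling's $p^{-1/2}$ to $p^{-1/4}$, and no further.

The additional information used in [7–9] is therefore necessary. For $K=2$ and $p=1/T$, regret $O(\sqrt{T\ln T})$ is achievable, while every vote-based algorithm suffers $\Omega(T^{2/3}\ln^{1/3}T)$.

Our budget is reminiscent of conservative bandits [12], where a budget enforces a constraint relative to a default arm. Here the baseline is probability matching, and spending the budget is evidence that the correct expert has gained weight. Corollary 2 is in the spirit of Lattimore's Pareto regret frontier [13], with prior masses in place of favored arms.

The crowd in Lemma 4 has tied predictions. For continuous losses the ties can be removed by slightly raising each prediction on the recommended arm. This changes $M_a$ by a factor tending to one, uniformly in $y$, which the strict bounds by $0.2$ absorb.

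Two questions remain. Our lower bounds use exponentially many experts, so they do not determine the rate for a uniform prior on exactly $1/p$ experts. We also do not know whether the factor $\sqrt{\ln(NT)}$ for the exact Bayes posterior is sharp.

## Appendix A. Proof of Lemma 4: A Crowd for Every Loss

Let $g=1/2-\delta$ if $J=1$, and $g=1/2+\varepsilon$ otherwise. Define the positive functions

$$u_f(r)=e^{-\eta\ell(f,r)},\qquad m_s=s\,u_{1/2}+(1-s)u_g\quad(0\le s\le1).$$

The crowd will follow log-optimal mixtures, a device from portfolio theory [14]. For $f\in\{1/2,g\}$, let $\theta_f$ maximize the concave function $\Gamma_f(s)=\mathbf E_f\ln m_s$ on $[0,1]$. Put $\theta=\theta_{1/2}$ and $\theta'=\min\{\theta,\theta_g\}$. Then

$$\mathbf E_{1/2}\frac{u_{1/2}}{m_\theta}\le1,\qquad\mathbf E_{1/2}\frac{u_g}{m_\theta}\le1,\qquad\mathbf E_g\frac{u_g}{m_{\theta'}}\le1.\tag{11}$$

The first two are the first-order optimality conditions at $\theta$. The third expectation equals $1-\theta'\Gamma_g'(\theta')$, and $\Gamma_g'(\theta')\ge0$ whenever $0<\theta'\le\theta_g$.

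To draw a profile, take an arm $A\sim y$ and an independent uniform $\xi\in[0,1]$. Let $f^\circ=1/2$ if $\xi\le\theta$, and $f^\circ=g$ otherwise. Define $f'$ in the same way using $\theta'$. The profile recommends $A$ and predicts as follows:

- If $J\ge2$, it predicts $f^\circ$ on every arm.
- If $J=1$, it predicts $f^\circ$ on arms $1$ and $A$, and $f'$ on the others.

In the second case $g<1/2$ and $\theta'\le\theta$, so $f'\le f^\circ$. Thus $A$ is a maximizer in both cases.

If $\mu_a=1/2$, then $M_a=u_{1/2}/m_\theta$. By (11) and Jensen's inequality, $\mathbf E_{1/2}\sqrt{M_a}\le1$.

If $\mu_a=g$, let $\beta=1$ when $J\ge2$, and $\beta=y_a$ when $J=1$. By the weighted AM–GM inequality,

$$M_a=\frac{u_g}{\beta m_\theta+(1-\beta)m_{\theta'}}\le\Big(\frac{u_g}{m_\theta}\Big)^\beta\Big(\frac{u_g}{m_{\theta'}}\Big)^{1-\beta}.$$

Let $L(r)$ be the likelihood ratio of $\mathrm{Bernoulli}(g)$ to $\mathrm{Bernoulli}(1/2)$. Hölder's inequality and (11) give

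$$\mathbf E_g[M_aL^{-\beta}]\le\Big(\mathbf E_{1/2}\frac{u_g}{m_\theta}\Big)^\beta\Big(\mathbf E_g\frac{u_g}{m_{\theta'}}\Big)^{1-\beta}\le1.$$

Finally, $\mathbf E_gL=1+4(g-1/2)^2$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbf E_g\sqrt{M_a}\le\big(\mathbf E_gL^\beta\big)^{1/2}\le\big(1+4(g-\tfrac12)^2\big)^{\beta/2}\le1+2\beta(g-\tfrac12)^2.\qquad\square$$
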